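# A Short Proof of the Proportional Jury Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Two litigants choose a jury from a panel by seating and striking its members according to a fixed schedule. Takatsuji (2026) determined which schedules let each litigant secure a proportional share of the seats for the panel members they favor, and proved that such schedules exist however the seating turns are divided. I give a short, self-contained proof of both results, for preferences with any number of tiers. Each schedule traces out a lattice path, and a single count shows that this path records exactly how many seats a litigant can guarantee. A schedule is proportional when its path stays near the diagonal, and rounding the diagonal produces such a schedule. The same argument proves the corresponding theorems for the Droop quota.

## 1 Introduction

Once a court has assembled a qualified panel, it must still decide which members will serve. It can give the litigants a say in two ways. A *peremptory* lets a litigant remove a panel member, and an *affirmative* lets a litigant seat one.

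Either power can distort the jury when used alone. Suppose that 12 jurors are to be chosen from 9 renters and 27 homeowners, and that the litigants favor opposite groups. A proportional jury has 3 renters. If each side has 12 peremptories, one side can remove every renter. If each side instead has 6 affirmatives, the other side can fill half the jury with renters.

Takatsuji (2026) showed that a suitable schedule of both kinds of turns avoids both distortions. Such schedules are called hybrid affirmative-peremptory (HAP) methods. The main theorems of that paper characterize the proportional two-litigant HAP methods by linear inequalities, show that the number of preference tiers is irrelevant, and establish existence. Sufficiency is proved there by two inductions, each of which checks a potential function in seven cases, together with two rounding lemmas and two corollaries. Existence requires a further series of interval estimates. The rounding lemmas and the estimates are then redone for the Droop quota.

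My purpose is to prove the same theorems without these steps. The idea is to stop the selection as soon as either the favored group or its complement runs out. Until then, a litigant can seat only people they like and strike only people they dislike. Once it happens, the number of seats going to each group is settled. Counting at this one moment gives the exact number of seats that the litigant can guarantee under any HAP method, proportional or not. The characterization follows by comparing that number with the quota.

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 proves the characterization (Takatsuji's Theorems 1–3), and Section 5 proves existence (Takatsuji's Theorem 4). Section 6 treats the Droop quota (Takatsuji's Theorems 5–8), and Section 7 concludes.

## 2 Related Literature

The model and the theorems are due to Takatsuji (2026), whose proofs are the only earlier ones I know of. I keep three ideas from that paper: the ordering strategy, the use of one ranking for a whole chain of subsets, and the derivation of necessity from the opponent's guarantee. The bounds in my Lemma 1.1 could also be extracted from Takatsuji's two inductive lemmas. My contribution is to arrange these bounds along one path, to prove them by a stopping argument, and to construct methods by cutting the path. No result from that paper or any other is assumed.

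Cohen, Klement, Neeman, and Solan (2026) study the selection of a representative sample by two opposed parties using cut-and-choose mechanisms. They show that any choice of quantiles can be implemented by such a mechanism, and Lemma 2.1 below is a counterpart for HAP methods. Barberà and Coelho (2024) study two-party mechanisms for appointing panels. The idea of securing a guarantee by vetoing one's worst options is familiar from Mueller (1978) and Moulin (1981).

The rounded lines used for existence are classical. They are the digital straight segments associated with Christoffel and balanced words; see, for example, De Luca and Fici (2024).

## 3 Formalization of the problem

Litigants L1 and L2 choose a jury $J$ from a panel $P$. Write $n=|P|$, $k=|J|$, and $m=n-k$, where $1\le k\le n$. Throughout, $i$ denotes either litigant and $j$ the other, and $S^C=P\setminus S$.

An *HAP method* is a fixed list of $n$ turns, each assigned to one litigant. Of these, $k$ are affirmatives and $m$ are peremptories. At each turn, the assigned litigant chooses an *available* panel member, meaning one not chosen before. That person is seated if the turn is an affirmative and struck if it is a peremptory. For $0\le t\le n$, let $a_{i,t}$ and $b_{i,t}$ count the affirmatives and the peremptories of litigant $i$ among the first $t$ turns.

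A litigant can *guarantee* a property of $J$ if some strategy of theirs achieves it against all play by the opponent. A method is *quasi-proportional* if, for every $S\subseteq P$, each litigant can guarantee

$$|S\cap J|\ \ge\ \left\lfloor \frac kn\,|S|\right\rfloor. \tag{1}$$

It is *proportional* if, for every chain $S_1\subset\dots\subset S_r\subseteq P$, each litigant can guarantee (1) for all sets of the chain at once.

A litigant follows an *ordering strategy* by fixing a ranking of $P$, always seating the highest available person, and always striking the lowest. It is an ordering strategy *for $S$* if every member of $S$ is ranked above every member of $S^C$.

## 4 A method is proportional exactly when its path stays near the diagonal.

*Theorem 1:* For any HAP method, the following are equivalent.

- (A) The method is proportional.
- (B) The method is quasi-proportional.
- (C) For both choices of $i$ and all $0\le t\le n$,

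$$\frac mk\,a_{j,t}-\frac nk\ <\ b_{i,t}\ <\ \frac mk\,a_{j,t}+\frac nk. \tag{2}$$

*Proof:* A *staircase* is a lattice path from $(0,0)$ to $(k,m)$ with horizontal steps $(1,0)$ and vertical steps $(0,1)$. It has exactly one point with each coordinate sum $0,1,\dots,n$. The *mirror* of a point is $(x,y)^*=(k-x,\,m-y)$.

Put $z_{i,t}=(a_{i,t},\,b_{j,t})$. At each turn, this point either stays where it is or takes one horizontal or vertical step. Because there are $k$ affirmatives and $m$ peremptories in all, $z_{i,n}=z_{j,n}^*$. Hence the list

$$z_{i,0},\ z_{i,1},\ \dots,\ z_{i,n}=z_{j,n}^*,\ \dots,\ z_{j,1}^*,\ z_{j,0}^*,$$

with repetitions deleted, is a staircase. Call it $\Gamma_i$. The points of $\Gamma_j$ are the mirrors of the points of $\Gamma_i$.

*Lemma 1.1:* Let $(x,y)$ be a point of $\Gamma_i$, and let $S\subseteq P$ have $x+y$ members.

- (a) Every ordering strategy for $S$ guarantees litigant $i$ that $|S\cap J|\ge x$.
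- (b) No strategy guarantees litigant $i$ that $|S\cap J|>x$.

*Proof:* (a) Fix any play by $j$. Let $t\ge 0$ be the least number of turns after which $S$ or $S^C$ has no available member. During those turns, $i$ seats only members of $S$ and strikes only members of $S^C$.

- If $S$ has run out, then all of its struck members were struck by $j$ in the first $t$ turns. So
$$|S\cap J|\ge a_{i,t}\quad\text{and}\quad |S\setminus J|\le b_{j,t}.$$

- If $S^C$ has run out, then all of its seated members were seated by $j$ in the first $t$ turns. So $|S^C\cap J|\le a_{j,t}$ and $|S^C\setminus J|\ge b_{i,t}$. Equivalently,
$$|S\cap J|\ge k-a_{j,t}\quad\text{and}\quad |S\setminus J|\le m-b_{i,t}.$$

In either case, a point $(x',y')$ of $\Gamma_i$, namely $z_{i,t}$ or $z_{j,t}^*$, satisfies $|S\cap J|\ge x'$ and $|S\setminus J|\le y'$. If $|S\cap J|<x$, then $|S\setminus J|>y$, so $x'<x$ and $y'>y$. This is impossible, because both coordinates are nondecreasing along a staircase.

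(b) The point $(k-x,\,m-y)$ lies on $\Gamma_j$ and has coordinate sum $|S^C|$. By (a), litigant $j$ can force $|S^C\cap J|\ge k-x$, that is, $|S\cap J|\le x$. $\square$

Call a lattice point $(x,y)$ *adequate* if $x\ge\lfloor k(x+y)/n\rfloor$, and consider the condition

$$\text{every point of }\Gamma_1\text{ and of }\Gamma_2\text{ is adequate.} \tag{3}$$

Clearly (A) implies (B), and (B) implies (3) by Lemma 1.1(b). Next, assume (3) and take a chain $S_1\subset\dots\subset S_r$. Rank $S_1$ first, then $S_2\setminus S_1$, and so on, with $P\setminus S_r$ last. This gives an ordering strategy for every set of the chain at once, so Lemma 1.1(a) yields (A).

It remains to see that (3) is the same as (C). Since $x$ is an integer, $(x,y)$ is adequate exactly when $x+1>k(x+y)/n$, that is, when

$$ky-mx<n.$$

Passing to the mirror changes the sign of $ky-mx$. The two staircases together consist of the points $(a_{j,t},b_{i,t})$ and their mirrors. So (3) says that $|k\,b_{i,t}-m\,a_{j,t}|<n$ for all $i$ and $t$. Dividing by $k$ gives (2). $\blacksquare$

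*Intuition:* Line up the panel in L1's order of preference, and let the litigants follow opposite ordering strategies. L1's affirmatives and L2's peremptories use up the line from the front. The other turns use it up from the back. The $s$th person is therefore seated exactly when the $s$th step of $\Gamma_1$ is horizontal. Lemma 1.1 says that each litigant can do at least this well against any opponent. Condition (2) says that the seats are spread evenly along the line.

## 5 Rounding the diagonal gives a proportional method.

*Theorem 2:* For all integers $1\le k\le n$ and $0\le\alpha\le k$, some proportional HAP method gives $\alpha$ affirmatives to L1 and $k-\alpha$ to L2.

*Proof:* First, any staircase can be turned into a method.

*Lemma 2.1:* For every staircase $\Gamma$ and every integer $0\le\alpha\le k$, there is an HAP method with $\Gamma_1=\Gamma$ and $a_{1,n}=\alpha$.

*Proof:* Choose a point $c$ of $\Gamma$ with first coordinate $\alpha$, and list the turns as follows.

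1. Walk along $\Gamma$ from $(0,0)$ to $c$. Record an L1 affirmative for each horizontal step and an L2 peremptory for each vertical step.
2. Walk backward along $\Gamma$ from $(k,m)$ to $c$. Record an L2 affirmative for each horizontal step and an L1 peremptory for each vertical step.

Every step is used once, so there are $m$ peremptories and $k$ affirmatives, and $\alpha$ of the affirmatives are L1's. The points $z_{1,t}$ trace the first walk and the points $z_{2,t}^*$ trace the second. Thus $\Gamma_1=\Gamma$. $\square$

Now let $x_s=\lfloor ks/n\rfloor$ for $0\le s\le n$. This sequence rises from $0$ to $k$ in increments of $0$ or $1$, so the points $(x_s,\,s-x_s)$ form a staircase. At each of them,

$$ky-mx=ks-nx_s\in[0,n).$$

These points and their mirrors are therefore adequate. The method supplied by Lemma 2.1 satisfies (3), and so it is proportional. $\blacksquare$

For the panel in the introduction, take $n=36$, $k=12$, $\alpha=6$, and $c=(6,12)$. The method has six rounds in which L2 strikes two people and then L1 seats one. These are followed by six rounds in which L2 seats one person and then L1 strikes two. Both staircases pass through $(3,6)$, so a litigant who favors the 9 renters can guarantee them 3 seats and no more.

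## 6 The same proof applies to the Droop quota.

Takatsuji's stronger standard asks that $S$ receive at least $q$ seats for every integer $q\ge0$ with $|S|>qn/(k+1)$. Equivalently,

$$|S\cap J|\ \ge\ \frac{k+1}{n}\,|S|-1. \tag{4}$$

Define *quasi-D-proportional* and *D-proportional* methods as in Section 3, with (4) in place of (1).

*Theorem 3:* For any HAP method, D-proportionality and quasi-D-proportionality are each equivalent to the condition that, for both choices of $i$ and all $0\le t\le n$,

$$\frac{m-1}{k+1}\,a_{j,t}\ \le\ b_{i,t}\ \le\ \frac{m-1}{k+1}\,a_{j,t}+\frac{n}{k+1}. \tag{5}$$

*Proof:* Now call $(x,y)$ adequate if $x\ge (k+1)(x+y)/n-1$. The equivalence of (A), (B), and (3) did not use the form of the quota, so both properties are again equivalent to (3). Put

$$E(x,y)=(k+1)(x+y)-nx=(k+1)y-(m-1)x.$$

A point is adequate exactly when $E\le n$, and passing to the mirror replaces $E$ by $n-E$. So (3) says that $0\le E(a_{j,t},b_{i,t})\le n$ for all $i$ and $t$, which is (5). $\blacksquare$

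*Theorem 4:* For all integers $1\le k\le n$ and $0\le\alpha\le k$, some D-proportional HAP method gives $\alpha$ affirmatives to L1 and $k-\alpha$ to L2.

*Proof:* Let $x_s=\min\{k,\lfloor (k+1)s/n\rfloor\}$ for $0\le s\le n$. This sequence rises from $0$ to $k$ in increments of $0$ or $1$: if $k<n$ the slope $(k+1)/n$ is at most $1$, and if $k=n$ then $x_s=s$. So the points $(x_s,\,s-x_s)$ form a staircase.

On this staircase, $E=(k+1)s-nx_s$. For $s<n$ we have $x_s=\lfloor (k+1)s/n\rfloor$, so $0\le E<n$. For $s=n$ we have $E=n$. Thus all of these points and their mirrors are adequate, and Lemma 2.1 supplies the method. $\blacksquare$

## 7 Conclusion

The number of seats that either of two litigants can guarantee to a group under an HAP method is recorded by one staircase and its mirror. Every staircase arises from some method, with any prescribed division of the affirmatives. Takatsuji's characterizations say that this staircase must lie in a strip, and the existence theorems follow by drawing a rounded line inside that strip.
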